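# A Recursive Approach to Near-Minimax Batched Testing Using Sinkhorn and Other Convex Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tests are usually designed for one observation and then averaged over a batch. We ask how well a batch of a given finite size can be tested. If $\zeta$ is the optimal risk for the hardest pair of distributions in two convex uncertainty sets, the classical guarantee for the robust problem is of order $\sqrt\zeta$. We construct a test with worst-case risk at most $\zeta\exp(O((\log\log(1/\zeta))^2))=\zeta^{1-o(1)}$, uniformly over the sets, the dimension and the batch size. The test is obtained from a sequence of one-sample convex programs, and it remains valid when the distribution changes adaptively within the batch. The extra factor cannot be replaced by a constant. We also give Sinkhorn uncertainty sets on which no averaged detector, and hence no likelihood ratio test between a pair of distributions, meets this guarantee.

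## I. Introduction

Robust hypothesis testing decides between two hypotheses whose distributions are only known to lie in uncertainty sets $\mathcal P_0$ and $\mathcal P_1$. In data-driven applications these sets are built from a few training samples, and the decision rests on a batch of $N$ testing samples. Every robust test must in particular separate the hardest pair in $\mathcal P_0\times\mathcal P_1$. The optimal risk $\underline R_N$ for that pair is therefore a lower bound on the minimax risk $R_N$. The basic question is how much is lost by not knowing the pair.

For contamination neighborhoods, and more generally for sets generated by two-alternating capacities, nothing is lost. The likelihood ratio test between *least favorable distributions* (LFDs) is then minimax for every $N$ [2], [3]. General convex sets need not have such a pair, even if one pair maximizes all Chernoff affinities [13]. The standard substitute goes back to Le Cam [4] and Birgé [5], and was turned into a convex optimization method by Goldenshluger, Juditsky and Nemirovski [6, Theorem 2.1]. It uses the closest pair in Hellinger distance and gives
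$$
R_N\le \sqrt{8\,\underline R_N}. \tag{1}
$$

This approach was developed for Wasserstein uncertainty sets in [7], [8], and for Sinkhorn uncertainty sets by Wang and Xie [1]. They optimize a one-sample convex surrogate and average the resulting detector over the batch. The later work [9] treats the non-convex risk, again for one testing sample.

The square root in (1) disappears at the level of error exponents, when the sets are fixed and $N\to\infty$, even against an adaptive adversary [10], [11]. Recent finite-sample Rényi bounds recover these exponents on finite alphabets [12]. However, the motivation in [1] is the small-sample scenario, and for a short batch the Chernoff bound itself can be of order $\sqrt{\underline R_N}$. To our knowledge, the exponent $1/2$ in (1) had not been improved uniformly over the sets and the batch size.

In this paper we raise that exponent to $1-o(1)$. Write $L=2+\log(1/\underline R_N)$. We make three contributions.

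1. For all convex uncertainty sets and all $N$, we prove that
$$
\underline R_N\le R_N\le e^{C'(\log L)^2}\,\underline R_N \tag{2}
$$
with an absolute constant $C'$. The result also holds for unequal type-I and type-II errors and for adaptively chosen distributions. The main tool is a decoupling inequality that replaces an adaptive adversary by an i.i.d. one.
2. We show that $R_N/\underline R_N$ can be as large as $c\sqrt{L/\log L}$, already for $N=2$.
3. We construct Sinkhorn uncertainty sets on which every averaged detector loses a factor $\exp(cL^{1/11})$. Thus no choice of generating function in [1] can achieve (2).

Several ingredients come from earlier work. Backward recursions with state-dependent LFDs appear in minimax sequential testing [14], and carrying a conditional significance level is familiar from adaptive trial design [15]. The decoupling proof uses the idea that conditioning on part of a sample decorrelates the rest [16], [17]. It also uses the conditionally independent coupling from entropic sumset theory [18]. For long batches we use the tilting method of [19].

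Section II formulates the problem. Section III gives the test and the main theorem, Section IV applies them, and Section V concludes. Complete proofs are in the appendices.

*Notations:* Logarithms are natural unless a base is shown. The symbols $c,c_0,C,C_0,C'$ denote positive absolute constants. We write $H$ for Shannon entropy, $I$ for mutual information, $*$ for convolution on $\mathbb Z$, and $a^{*N}$ for the $N$-fold convolution power.

## II. Problem Setup

Let $\nu$ be a $\sigma$-finite measure on a sample space $\Omega$. Let $\mathcal P_0,\mathcal P_1$ be nonempty convex sets of distributions that are absolutely continuous with respect to $\nu$. The density of $\mathbb P_k$ is $p_k$. A *pair* always means an element of $\mathcal P_0\times\mathcal P_1$.

A test $\varphi:\Omega^N\to[0,1]$ gives the probability of deciding $H_1$ from the batch $\omega_1,\dots,\omega_N$. Its risk is the sum of its worst-case type-I and type-II errors:
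$$
\mathcal R(\varphi)=\sup_{\mathbb P_0\in\mathcal P_0}\mathbb E_{\mathbb P_0^{\otimes N}}[\varphi]+\sup_{\mathbb P_1\in\mathcal P_1}\mathbb E_{\mathbb P_1^{\otimes N}}[1-\varphi].
$$
The minimax risk and the hardest-pair risk are
$$
R_N=\inf_\varphi\mathcal R(\varphi),\qquad 
\underline R_N=\sup_{\mathbb P_0,\mathbb P_1}\int\min\{p_0^{\otimes N},p_1^{\otimes N}\}\,d\nu^{\otimes N}.
$$
The integral is the smallest error sum for the given pair, so $\underline R_N\le R_N$.

**Definition 1 (Pairwise Attainability).** Errors $(\alpha,\beta)$ are *pairwise attainable* if every pair admits a test of $\mathbb P_0^{\otimes N}$ against $\mathbb P_1^{\otimes N}$ with type-I error at most $\alpha$ and type-II error at most $\beta$. The test may depend on the pair.

**Remark 1 (Adaptive Batches).** We call a batch *adaptive under $H_k$* if the conditional distribution of each sample, given the earlier ones, belongs to $\mathcal P_k$. This includes i.i.d. batches. Definition 1 involves i.i.d. batches only.

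### A. Preliminaries about Sinkhorn Uncertainty Sets

Take training samples $x_1^k,\dots,x_n^k$ for each hypothesis, a cost $c(x,y)$, and a regularization parameter $\varepsilon>0$. Define the kernel distributions by $d\mathbb Q_i^k(y)\propto e^{-c(x_i^k,y)/\varepsilon}d\nu(y)$. After an additive shift of the radius, the Sinkhorn ball around the empirical distribution is [1], [20]
$$
\mathcal P_k=\Big\{\frac1n\sum_{i=1}^n\gamma_i:\ \frac{\varepsilon}{n}\sum_{i=1}^nD_{\rm KL}(\gamma_i\,\|\,\mathbb Q_i^k)\le\bar\rho_k\Big\}, \tag{3}
$$
where the $\gamma_i$ are probability measures and $\bar\rho_k\ge0$. This set is convex and dominated by $\nu$. For bounded $f$, strong duality [20] gives
$$
\sup_{\mathbb P\in\mathcal P_k}\mathbb E_{\mathbb P}[f]=\inf_{\lambda>0}\Big\{\lambda\bar\rho_k+\frac{\lambda\varepsilon}{n}\sum_{i=1}^n\log\mathbb E_{\mathbb Q_i^k}\big[e^{f/(\lambda\varepsilon)}\big]\Big\}. \tag{4}
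$$
Formula (4) makes the programs below explicit for Sinkhorn sets. The proofs do not use it.

## III. Methodology

Our test keeps one number $z$, the type-I error that it may still spend. It chooses a different one-sample detector for each value of $z$ and each number $j$ of remaining samples. The function $g_j(z)$ records the type-II error that it can then guarantee.

---

**Algorithm 1: Recursive Robust Test**

**Input:** sets $\mathcal P_0,\mathcal P_1$, batch size $N$, level $z_0\in[0,1]$, and grid parameters $\gamma>1$, $\delta\in(0,1]$.

1. Let $\mathcal G=\{0\}\cup\{\gamma^{-i}:0\le i\le\lceil\log_\gamma(1/\delta)\rceil\}$ and $g_0(z)=1-z$.
2. For $j=1,\dots,N$ and $z\in\mathcal G$, let $T_{j,z}$ solve
$$
g_j(z)=\min_{T:\Omega\to[0,1]}\Big\{\sup_{\mathbb P_1\in\mathcal P_1}\mathbb E_{\mathbb P_1}[g_{j-1}(T)]\ :\ \sup_{\mathbb P_0\in\mathcal P_0}\mathbb E_{\mathbb P_0}[T]\le z\Big\}. \tag{5}
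$$
Extend $g_j$ to $[0,1]$ by linear interpolation before passing to $j+1$.
3. Let $\operatorname{round}(\cdot)$ denote unbiased random rounding to the adjacent points of $\mathcal G$. Set $z\leftarrow\operatorname{round}(z_0)$. For $i=1,\dots,N$, set $z\leftarrow\operatorname{round}(T_{N-i+1,z}(\omega_i))$.

**Return** $H_1$ with probability $z$, and $H_0$ otherwise.

---

We put $g_j(z)=0$ for $z>1$.

**Theorem 1 (Near-Minimax Batched Testing).** *There is an absolute constant $C$ with the following property. Suppose that $(\alpha,\beta)\in(0,1]^2$ is pairwise attainable with $N$ samples. Put $L=2+\log(1/\min\{\alpha,\beta\})$ and*
$$
F=\begin{cases}L^{C\log(2N)},&N<L,\\ L^{C},&N\ge L.\end{cases} \tag{6}
$$
*Run Algorithm 1 with $\gamma=e^{1/N}$, $\delta=\alpha/N$ and $z_0=\min\{1,F\alpha\}$. Then, for all adaptive batches, its type-I error is at most $F\alpha$ and its type-II error is at most $F\beta$.*

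*In particular, (2) holds whenever $\underline R_N>0$, and $\underline R_N=0$ implies $R_N=0$.*

The factor $F$ does not depend on the uncertainty sets. For the sets (3), it is therefore independent of the dimension, the training samples, the cost, $\varepsilon$ and the radii. We prove the theorem in two steps.

### A. Step 1: Exchanging Infimum and Supremum One Sample at a Time

For $v_0,v_1\ge0$, define
$$
\Psi_0(v_0,v_1)=\min\{v_0,v_1\},\qquad
\Psi_j(v_0,v_1)=\sup_{\mathbb P_0,\mathbb P_1}\int\Psi_{j-1}(v_0p_0,v_1p_1)\,d\nu, \tag{7}
$$
and let $\psi_j(r)=\Psi_j(r,1-r)$.

**Proposition 1 (Value of the Recursion).** *The programs (5) are convex and have minimizers, and each $g_j$ is nonincreasing. Moreover:*

*(i) For adaptive batches, the errors of Algorithm 1 are at most $z_0$ and $g_N(z_0)$.*

*(ii) For each $r\in(0,1)$ there is $(\alpha',\beta')\in[0,1]^2$ such that*
$$
r\alpha'+(1-r)\beta'=\psi_N(r),\qquad g_N\big(\gamma^N(\alpha'+N\delta)\big)\le\beta'.
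$$

**Remark 2 (Relation to Generating Functions).** By homogeneity,
$$
2\psi_j(1/2)=\sup_{\mathbb P_0,\mathbb P_1}\int\psi_{j-1}\Big(\frac{d\mathbb P_0}{d(\mathbb P_0+\mathbb P_1)}\Big)\,d(\mathbb P_0+\mathbb P_1).
$$
This is the LFD problem of [1]. There, $\psi$ comes from a generating function fixed in advance, and the hinge function gives $2\psi_0$. Here, the optimal value of one LFD problem, as a function of the prior, supplies the $\psi$ for the next one.

**Remark 3 (Number of Programs).** In Theorem 1, the algorithm solves $O(N^2\log(eN/\alpha))$ programs of the form (5). Each involves a single sample and a piecewise linear loss. As in [1], these programs are infinite-dimensional on a continuous sample space. We do not analyze their numerical solution.

### B. Step 2: Finding a Nearly Least Favorable Pair

In (7), the adversary may choose a new pair after every observation. The next proposition shows that one fixed pair is almost as effective.

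**Proposition 2 (Comparison with One Pair).** *Let $r\in(0,1)$, $\zeta\in(0,1]$ and $L\ge2+\log(1/\zeta)$. Suppose that every pair satisfies*
$$
\int\min\{r\,p_0^{\otimes N},(1-r)\,p_1^{\otimes N}\}\,d\nu^{\otimes N}\le\zeta. \tag{8}
$$
*Then $\psi_N(r)\le F_0\zeta$, where $F_0$ is given by (6) with an absolute constant $C_0$ in place of $C$.*

For $N<L$, we discretize the log-likelihood ratio and obtain a problem about weighted walks on $\mathbb Z$. A *weight* is a finitely supported function $\mathbb Z\to[0,\infty)$, of any total mass. For sets of weights $\mathcal B$ and $\mathcal C$, define
$$
\mathcal B\circ\mathcal C=\Big\{s\mapsto\sum_tb(t)\,c_t(s-t):\ b\in\mathcal B,\ c_t\in\mathcal C\text{ for all }t\Big\}.
$$
Put $\mathcal A_1=\mathcal A$ and $\mathcal A_N=\mathcal A\circ\mathcal A_{N-1}$. Thus $\mathcal A_N$ consists of the endpoint weights of $N$-step walks whose step weights are chosen adaptively from $\mathcal A$.

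**Lemma 1 (Decoupling).** *Let $\mathcal A$ be a nonempty convex set of weights supported in $[-J,J]$, where $J\ge1$ is an integer, and let $G=2NJ+1$. For every $b\in\mathcal A_N$ and $s\in\mathbb Z$, there is $a\in\mathcal A$ with*
$$
b(s)\le G^{\,8\lfloor\log_2N\rfloor}\,a^{*N}(s).
$$

*Proof Sketch of Lemma 1:* Removing adaptivity one step at a time could cost $G^N$. Instead, we consider many identical two-step blocks and remove the adaptivity from all of them at once. Conditioning on the sum over a random half of the blocks makes them nearly independent, at an entropy cost of $O(\log G)$. We can then detach all second steps from all first steps, because the endpoint constraint links the two groups through only one integer. This halves the block length at a cost of $G^{O(1)}$, and $\log_2N$ rounds suffice. ∎

For $N\ge L$, we show that the Chernoff bound is tight up to a power of $L$. No assumption on the likelihood ratio is needed. For a pair and $s\in[0,1]$, write
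$$
Z_s=\int_{\{p_0p_1>0\}}p_0^sp_1^{1-s}\,d\nu,\qquad B_s=r^s(1-r)^{1-s}Z_s^N.
$$

**Lemma 2 (Uniform Converse to the Chernoff Bound).** *Let $N\ge L\ge2$, and suppose that a pair satisfies $B:=\min_{s\in[0,1]}B_s\ge e^{-L}$. Then the integral in (8) is at least $cL^{-15}B$.*

Some growing factor is unavoidable in (2), even though $R_N$ involves only i.i.d. batches.

**Proposition 3 (No Constant Factor).** *There are convex uncertainty sets on finite sample spaces, with $L=2+\log(1/\underline R_2)$ finite and arbitrarily large, such that $R_2\ge c\sqrt{L/\log L}\;\underline R_2$.*

**Remark 4 (Constants).** We have not optimized $C$, and (2) improves numerically on (1) only for very small risks. The computed guarantee $g_N$ does not involve $C$. Also, $\psi_N$ never exceeds the Hellinger or Chernoff bound, by (15) below.

## IV. Applications

### A. Batched Testing with Sinkhorn Uncertainty Sets

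Call a test *additive* if it accepts $H_0$ with probability $h\big(\sum_{i=1}^NT(\omega_i)\big)$, where $T:\Omega\to\mathbb R$ is arbitrary and $h$ is nondecreasing. Both may depend on $N$. This class contains the averaged detectors of [1], [6], [7], for every generating function and every extension beyond the support of the LFDs.

**Theorem 2 (Suboptimality of Averaging).** *Let $N=3m+2$ with $m\ge2$. There are Sinkhorn uncertainty sets on $\mathbb R^2$, with quadratic cost, $n=1$, $\varepsilon=1$ and a reference measure on eleven points, such that $L=2+\log(1/\underline R_N)\le CN^{11}$ and every additive test $\varphi$ satisfies*
$$
\mathcal R(\varphi)\ge c\,\frac{2^{N/3}}{N^3}\,R_N.
$$
*For large $N$, this factor is at least $\exp(cL^{1/11})$, with a smaller $c$.*

On the same sets, Algorithm 1 loses at most $\exp(C'(\log L)^2)$. The two conclusions of Huber and Strassen therefore separate. The hardest pair determines the minimax risk up to the factor in (2), but no likelihood ratio test need come within that factor. The example uses a discrete reference measure, and we make no corresponding claim for Lebesgue measure.

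### B. Type-I Error Constraints and Multiple Hypotheses

Both extensions are proposed in [1]. For the first, Algorithm 1 has level $z_0$ for any prescribed $z_0$. Since $g_N$ is nonincreasing, its type-II error is at most $F\beta$ whenever $(\alpha,\beta)$ is pairwise attainable, $F\alpha\le z_0$, and the grid is chosen as in Theorem 1.

For the second, consider $M$ convex uncertainty sets, and suppose that some test has all $M$ worst-case errors at most $\zeta$. Then $(\zeta,\zeta)$ is pairwise attainable for any two of the sets. Run Algorithm 1 on every two sets, and select a hypothesis that wins all its comparisons, if there is one. By the union bound, each error is at most $(M-1)F\zeta$.

### C. Wasserstein Uncertainty Sets

Wasserstein balls in $\mathbb R^d$, as used in [7], [8], have no dominating measure. They are convex and weakly compact, which is enough.

**Corollary 1.** *Inequality (2) holds for any two nonempty, convex, weakly compact sets of distributions on $\mathbb R^d$.*

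## V. Conclusion

For convex uncertainty sets and any batch size, not knowing the pair of distributions costs only a quasi-polylogarithmic factor in the inverse risk. A recursion of one-sample programs attains this bound. Averaging a fixed detector does not, even for Sinkhorn sets. The worst possible ratio $R_N/\underline R_N$ lies between $c\sqrt{L/\log L}$ and $\exp(C'(\log L)^2)$. It is polynomial in $L$ for fixed $N$ and for $N\ge L$. Whether it is polynomial for all $N$ remains open.

## Appendix A: Proofs of Technical Results

We use Fan's minimax theorem [21] in the following form. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $f:X\times Y\to\mathbb R$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

### Proof of Proposition 1

For a nonempty compact convex $E\subseteq[0,1]^2$, let $\mathcal K(E)$ be the set of $(A,B)\in L^\infty(\nu)^2$ that take values in $E$ almost everywhere. This set is convex. It is weak\* compact, because it is bounded and $E$ is a countable intersection of closed half-planes. The functionals $A\mapsto\sup_{\mathcal P_0}\mathbb E[A]$ and $B\mapsto\sup_{\mathcal P_1}\mathbb E[B]$ are convex and weak\* lower semicontinuous.

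Suppose that $g_{j-1}:[0,1]\to[0,1]$ is continuous, convex and nonincreasing, with $g_{j-1}(1)=0$. Taking $E$ to be its epigraph within $[0,1]^2$ shows that (5) has a minimizer. The optimal value is convex and nonincreasing in $z$, and vanishes at $z=1$. Hence its linear interpolant $g_j$ has the same properties as $g_{j-1}$.

*Part (i).* Under $H_0$, the state $z$ is a supermartingale, by the constraint in (5) and unbiased rounding. The type-I error is the expected final state, so it is at most $z_0$.

Under $H_1$, let $j$ be the number of samples remaining. Then $g_j(z)$ is a supermartingale, by the objective in (5) and the linearity of each $g_j$ between grid points. Its initial expectation is $g_N(z_0)$. Its final value $1-z$ is the probability of accepting $H_0$.

*Part (ii).* Let $E_0=\{(\alpha,\beta)\in[0,1]^2:\alpha+\beta\ge1\}$. Let $E_j$ consist of those $(\alpha,\beta)\in[0,1]^2$ for which some $(A,B)\in\mathcal K(E_{j-1})$ satisfies
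$$
\sup_{\mathcal P_0}\mathbb E[A]\le\alpha,\qquad\sup_{\mathcal P_1}\mathbb E[B]\le\beta .
$$
Each $E_j$ is a projection of a nonempty compact convex set, so it is nonempty, compact and convex. We claim that
$$
\min_{(\alpha,\beta)\in E_j}(v_0\alpha+v_1\beta)=\Psi_j(v_0,v_1). \tag{9}
$$
This is clear for $j=0$. For $j\ge1$, Fan's theorem shows that the left side equals
$$
\sup_{\mathbb P_0,\mathbb P_1}\ \min_{(A,B)\in\mathcal K(E_{j-1})}\int(v_0p_0A+v_1p_1B)\,d\nu .
$$
The minimum can be taken inside the integral. Indeed, choose pointwise the best of the first $M$ terms of a dense sequence in $E_{j-1}$, and let $M\to\infty$ using dominated convergence. The induction hypothesis and (7) now give (9).

Next, we show by induction that
$$
g_j\big(\gamma^j(\alpha+j\delta)\big)\le\beta\qquad\text{for all }(\alpha,\beta)\in E_j. \tag{10}
$$
The case $j=0$ is immediate. For $j\ge1$, take $(A,B)$ as in the definition of $E_j$, and set
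$$
T=\min\{1,\gamma^{j-1}(A+(j-1)\delta)\},\qquad x=\min\{1,\gamma^{j-1}(\alpha+(j-1)\delta)\}.
$$
Then $g_{j-1}(T)\le B$ almost everywhere, and $\sup_{\mathcal P_0}\mathbb E[T]\le x$. Let $z$ be the least grid point with $z\ge x$. The detector $T$ is feasible in (5), so $g_j(z)\le\beta$. Since $z\le\gamma x+\delta\le\gamma^j(\alpha+j\delta)$, monotonicity gives (10).

Finally, take $(\alpha',\beta')$ to be a minimizer in (9) for $j=N$ and $(v_0,v_1)=(r,1-r)$. ∎

### Proof of Lemma 1

*Three elementary facts.* First, $\mathcal B\circ\mathcal C$ is convex when $\mathcal B$ and $\mathcal C$ are. Indeed,
$$
\lambda b(t)c_t+(1-\lambda)b'(t)c'_t=\bar b(t)\,\bar c_t,
$$
where $\bar b=\lambda b+(1-\lambda)b'$ and $\bar c_t$ is a convex combination of $c_t$ and $c'_t$.

Second, $\mathcal A\circ(\mathcal A\circ\mathcal C)\subseteq\mathcal A_2\circ\mathcal C$ for convex $\mathcal C$. To see this, take the weighted average of the continuations over all first two steps with a given sum. By induction, $\mathcal A_{2m}\subseteq(\mathcal A_2)_m$.

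Third, let $a,a'\in\mathcal A$ and $\bar a=(ma+m'a')/(m+m')\in\mathcal A$. The binomial distribution with $m+m'$ trials and mean $m$ has its mode at $m$. Expanding the convolution power therefore gives the pointwise bound
$$
a^{*m}*a'^{\,*m'}\le(m+m'+1)\,\bar a^{*(m+m')}. \tag{11}
$$

*The halving claim.* Let $2m\le N$, $b\in\mathcal A_2$ and $s\in\mathbb Z$. We claim that some $\bar a\in\mathcal A$ satisfies
$$
b^{*m}(s)\le G^6\,\bar a^{*2m}(s). \tag{12}
$$
Write $b(y)=\sum_{t+u=y}a(t)c_t(u)$ with $a,c_t\in\mathcal A$. We may assume that $Z=b^{*m}(s)>0$. Let $Y=(Y_1,\dots,Y_m)$, with $Y_i=(t_i,u_i)$, have the distribution
$$
\frac1Z\prod_{i=1}^ma(t_i)c_{t_i}(u_i)\ \mathbf 1\Big\{\sum_{i}(t_i+u_i)=s\Big\}.
$$
With $V=\sum_i\log\big(a(t_i)c_{t_i}(u_i)\big)$, we have $\log Z=H(Y)+\mathbb E[V]$.

*Conditioning on a random half.* Let $S$ be a uniformly random subset of $\{1,\dots,m\}$, independent of $Y$. Put $X=\sum_{i\in S}(t_i+u_i)$ and $W=(S,X)$.

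For fixed $S$, the variable $X$ takes at most $G$ values. It is a function of $Y_S$ and also of $Y_{S^c}$, and these two vectors are independent given $X$. Therefore $I(Y_S;Y_{S^c})\le\log G$. Moreover, $H(Y_i|X)$ equals $H(Y_i|Y_S)$ for $i\notin S$, and equals $H(Y_i|Y_{S^c})$ for $i\in S$. Averaging over $S$ gives
$$
\begin{aligned}
\sum_iH(Y_i|W)&=2\,\mathbb E_S\sum_{i\notin S}H(Y_i|Y_S)
=2\,\mathbb E_S\sum_{i\in S}H(Y_i|Y_{S\setminus\{i\}})\\
&\le2\,\mathbb E_SH(Y_S)=\mathbb E_S\big[H(Y_S)+H(Y_{S^c})\big]\le H(Y)+\log G .
\end{aligned}
$$
The second equality holds because $S\setminus\{i\}$ is independent of the event $\{i\in S\}$, which has probability $1/2$. The first inequality follows from the chain rule and the fact that conditioning reduces entropy.

Let $H_w$ and $\mathbb E_w$ denote entropy and expectation given $W=w$, and put $\Delta_w=\sum_iH_w(Y_i)-H_w(Y)$. Since $I(Y;W)\le\log G$, we obtain
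$$
H(Y|W)\ge H(Y)-\log G,\qquad\mathbb E[\Delta_W]\le2\log G. \tag{13}
$$

*Detaching the second steps.* Fix $w$, and define
$$
\bar c_i=\mathbb E_w[c_{t_i}]\in\mathcal A,\qquad Z^{(w)}=(a^{*m}*\bar c_1*\dots*\bar c_m)(s).
$$
Write $\mathbf t=(t_i)$, $\mathbf u=(u_i)$ and $\tau=\sum_it_i=s-\sum_iu_i$. Form a new joint distribution in which $\mathbf t$ and $\mathbf u$ keep their distributions given $W=w$, but are independent given $\tau$. It still satisfies the sum constraint, and its entropy is $H_w(\mathbf t)+H_w(\mathbf u)-H_w(\tau)$.

By Jensen's inequality, the logarithm of a sum of weights is at least the entropy plus the expected log-weight, under any distribution on the terms. Hence
$$
\log Z^{(w)}\ge H_w(\mathbf t)+H_w(\mathbf u)-\log G+\sum_i\mathbb E_w\big[\log a(t_i)+\log\bar c_i(u_i)\big].
$$
The quantity $\Delta_w$ is the relative entropy of the conditional law of $Y$ with respect to the product of its marginals. Data processing thus gives
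$$
H_w(\mathbf t)\ge\sum_iH_w(t_i)-\Delta_w,\qquad H_w(\mathbf u)\ge\sum_iH_w(u_i)-\Delta_w .
$$
The log-sum inequality gives
$$
H_w(u_i)+\mathbb E_w[\log\bar c_i(u_i)]\ge H_w(u_i|t_i)+\mathbb E_w[\log c_{t_i}(u_i)].
$$
Combining the last three displays,
$$
\log Z^{(w)}\ge\sum_iH_w(Y_i)+\mathbb E_w[V]-2\Delta_w-\log G
=H_w(Y)+\mathbb E_w[V]-\Delta_w-\log G .
$$
Average over $w$ and use (13). It follows that $Z^{(w)}\ge G^{-4}Z$ for some $w$.

Given $W=w$, the law of $Y$ is invariant under permutations within $S$ and within $S^c$. So the $\bar c_i$ take at most two distinct values. Two applications of (11), each costing at most $2m+1\le G$, prove (12).

*Induction on $N$.* We prove the lemma for all $\mathcal A$ and $J$ simultaneously. The case $N=1$ is trivial. Let $m=\lfloor N/2\rfloor\ge1$ and $\ell=\lfloor\log_2m\rfloor=\lfloor\log_2N\rfloor-1$.

The set $\mathcal A_2$ is convex and supported in $[-2J,2J]$, and $4mJ+1\le G$. Apply the induction hypothesis to $(\mathcal A_2)_m\supseteq\mathcal A_{2m}$, and then apply (12). For every $b'\in\mathcal A_{2m}$ and $s'\in\mathbb Z$, this yields $a'\in\mathcal A$ with
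$$
b'(s')\le G^{8\ell+6}\,a'^{\,*2m}(s').
$$
This settles even $N$. For odd $N$, write $b(s)=\sum_ta(t)c_t(s-t)$ with $c_t\in\mathcal A_{2m}$. The sum has at most $G$ nonzero terms. Applying the preceding bound to the largest term gives
$$
b(s)\le G^{8\ell+7}\,(a*a'^{\,*2m})(s).
$$
One more application of (11) costs $N+1\le G$ and completes the induction. ∎

### Proof of Lemma 2

By exchanging the hypotheses if necessary, assume that the minimum is attained at some $s\le1/2$. Draw $\omega_1,\dots,\omega_N$ independently from the density $p_0^sp_1^{1-s}/Z_s$ on $\{p_0p_1>0\}$, and put
$$
S=\log\frac r{1-r}+\sum_{i=1}^N\log\frac{p_0}{p_1}(\omega_i).
$$
The integral in (8) equals
$$
B\,\mathbb E\big[\min\{e^{(1-s)S},e^{-sS}\}\big]. \tag{14}
$$

*One-sided bounds.* Both $\mathbb E[e^{(1-s)S}]$ and $\mathbb E[e^{-sS}]$ are at most $1/B\le e^L$. By Markov's inequality, the events $\{S>2L+2x\}$ and $\{-sS>L+x\}$ each have probability at most $e^{-x}$. Thus the positive parts of $S$ and $-sS$ have second moments at most $CL^2$.

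By minimality, $\mathbb E[e^{uS}]=B_{s+u}/B\ge1$ for $-s\le u\le1-s$. Monotone convergence of $(e^{uS}-1)/u$ as $u\downarrow0$ gives $\mathbb E[S]\ge0$. If $s>0$, letting $u\uparrow0$ also gives $\mathbb E[S]\le0$. In either case, $S$ and $-sS$ have nonnegative means.

Let $X$ be either of these two variables. If $\Pr(X<-1)\ge1/2$, then $\mathbb E[X_+]\ge1/2$, and the Cauchy–Schwarz inequality gives $\Pr(X>0)\ge1/(4CL^2)$. Otherwise $\Pr(X\ge-1)\ge1/2$. So, for some $c_0\le1$,
$$
\Pr(S\ge-1)\ge c_0L^{-2},\qquad\Pr(sS\le1)\ge c_0L^{-2}.
$$
If $s=0$, the first bound and (14) finish the proof. Assume now that $s>0$.

*A two-sided bound.* Split the samples into $M=\lfloor L\rfloor$ blocks, each of size at most $\lceil N/M\rceil\le4N/L$. Let $Y$ be the log-likelihood ratio of one block. Since $Z_s^N\ge B\ge e^{-L}$, both $\mathbb E[e^{(1-s)Y}]$ and $\mathbb E[e^{-sY}]$ are at most $e^4$. As $1-s\ge s$, this gives
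$$
\Pr(|Y|>x/s)\le2e^{4-x}.
$$
Choose $x$ so that $e^x=8e^4L^5/c_0^2$, and let $S'$ be computed from an independent copy of the samples. With probability at least
$$
c_0^2L^{-4}-4Me^{4-x}\ge c_0^2L^{-4}/2,
$$
we have $S\ge-1$ and $S'\le1/s$, and all $2M$ block sums are at most $x/s$ in absolute value.

Replace the blocks of $S$ by those of $S'$, one at a time. This produces $M+1$ variables, each distributed as $S$. On the event above, consecutive variables differ by at most $2x/s$, and the last one is at most $2x/s$. The first variable that is at most $2x/s$ is then at least $-1$. By the union bound,
$$
\Pr(-1\le S\le2x/s)\ge\frac{c_0^2L^{-4}}{2(M+1)}.
$$
On this interval the minimum in (14) is at least $e^{-2x}$, which is a constant times $L^{-10}$. The lemma follows. ∎

### Proof of Proposition 2

By induction, $\Psi_j$ is nonnegative, positively homogeneous, nondecreasing in each argument, and at most $\min\{v_0,v_1\}$.

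*Case $N\ge L$.* We may assume that $\psi_N(r)>\zeta$. Induction in (7) gives $\Psi_j(v_0,v_1)\le v_0^sv_1^{1-s}(\sup Z_s)^j$ for $v_0,v_1>0$, where the supremum is over pairs. Hence
$$
\psi_N(r)\le\min_{s\in[0,1]}\ \sup_{\mathbb P_0,\mathbb P_1}B_s. \tag{15}
$$
The quantity $B_s^{1/N}$ is convex and continuous in $s\in[0,1]$. It is concave in the pair for $0<s<1$, and also at the endpoints by taking limits. By Fan's theorem, some pair satisfies
$$
\min_sB_s\ge\psi_N(r)/2\ge e^{-L}.
$$
Lemma 2 and (8) then give $\zeta\ge cL^{-15}\psi_N(r)/2$. Since $L\ge2$, the constant can be absorbed into the exponent.

*Case $N<L$.* Set $\eta=1/N$, $K=1+\lceil\log(N/\zeta)\rceil$ and $J=NK$. Then $K\le2L$, so $G=2NJ+1\le4L^3+1\le L^6$.

Let $\mathcal A$ consist of the weights $a(i)=\int\mu_i\,d\nu$, $|i|\le J$, where the $\mu_i$ are nonnegative functions satisfying
$$
\sum_ie^{i\eta/2}\mu_i\le p_0,\qquad\sum_ie^{-i\eta/2}\mu_i\le p_1 \tag{16}
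$$
for some pair. The set $\mathcal A$ is convex because $\mathcal P_0$ and $\mathcal P_1$ are. With $\kappa(x)=e^{x/2}+e^{-x/2}$, integrating (16) gives
$$
\sum_ia(i)\,\kappa(x+i\eta)\le\kappa(x). \tag{17}
$$

Put $f_j(x)=\Psi_j(e^{x/2},e^{-x/2})$. Then $f_0(x)=e^{-|x|/2}$. Monotonicity and homogeneity give $f_j(x')\le e^{|x-x'|/2}f_j(x)$.

Fix a pair, and write $t=\log(p_0/p_1)$ on $\{p_0p_1>0\}$. The integrand in (7) for $f_j(x)$ equals $\sqrt{p_0p_1}\,f_{j-1}(x+t)$ on this set and vanishes elsewhere. It is at most $e^{-K-x/2}p_0$ where $t>K$, and at most $e^{-K+x/2}p_1$ where $t<-K$. To handle the remaining region, note that the functions
$$
\mu_i=e^{-\eta/2}\sqrt{p_0p_1}\ \mathbf 1\{|t|\le K,\ \lfloor t/\eta\rfloor=i\}
$$
satisfy (16). We conclude that
$$
f_j(x)\le e^\eta\sup_{a\in\mathcal A}\sum_ia(i)f_{j-1}(x+i\eta)+e^{-K}\kappa(x).
$$
Iterating this bound and using (17) yields
$$
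f_N(x)\le e\Big[\sup_{b\in\mathcal A_N}\sum_sb(s)e^{-|x+s\eta|/2}+Ne^{-K}\kappa(x)\Big]. \tag{18}
$$

Let $\theta=\log(r/(1-r))$. Then $r=e^{\theta/2}/\kappa(\theta)$, $1-r=e^{-\theta/2}/\kappa(\theta)$ and $\psi_N(r)=f_N(\theta)/\kappa(\theta)$.

For $a\in\mathcal A$, take $N$-fold tensor powers of (16). Both $r\,p_0^{\otimes N}$ and $(1-r)\,p_1^{\otimes N}$ then dominate
$$
\frac1{\kappa(\theta)}\sum_{i_1,\dots,i_N}e^{-|\theta+(i_1+\dots+i_N)\eta|/2}\,\mu_{i_1}\otimes\dots\otimes\mu_{i_N}.
$$
By (8), it follows that $a^{*N}(s)\,e^{-|\theta+s\eta|/2}\le\kappa(\theta)\zeta$ for all $a\in\mathcal A$ and $s\in\mathbb Z$.

Now take $x=\theta$ in (18), and apply Lemma 1 separately to each of the at most $G$ values of $s$. Since $Ne^{-K}\le\zeta$, we get
$$
\psi_N(r)\le e\big(G^{1+8\log_2N}+1\big)\zeta\le L^{C_0\log(2N)}\zeta .\qquad∎
$$

### Proof of Theorem 1

Take $r=\beta/(\alpha+\beta)$. Pairwise attainability gives (8) with
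$$
\zeta=r\alpha+(1-r)\beta=\frac{2\alpha\beta}{\alpha+\beta}\in[\min\{\alpha,\beta\},1].
$$
By Proposition 2, the point $(\alpha',\beta')$ of Proposition 1(ii) satisfies $r\alpha'+(1-r)\beta'\le F_0\zeta$. Hence $\alpha'\le2F_0\alpha$ and $\beta'\le2F_0\beta$. With $\gamma^N=e$ and $N\delta=\alpha$, we obtain
$$
g_N\big(e(2F_0+1)\alpha\big)\le2F_0\beta .
$$
Choose $C$ so that $F\ge e(2F_0+1)$, which is possible since $L\ge2$. Proposition 1(i) then gives both error bounds.

For (2), take $\alpha=\beta=\underline R_N$, and note that $\log(2N)\le2\log L$ when $N<L$. If $\underline R_N=0$, let $\alpha=\beta\downarrow0$. ∎

### Proof of Corollary 1

The case $\underline R_N=1$ is trivial, so fix $\zeta\in(\underline R_N,1]$. Every pair has a test with error sum below $\zeta$. By martingale convergence, this test can be chosen to depend only on the cells of a finite Borel partition in which the samples fall.

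Approximate the cell indicators in $L^1(\mathbb P_0+\mathbb P_1)$ by a continuous partition of unity. This gives a randomized quantizer with finitely many outputs, after which the error sum is still below $\zeta$. The errors are polynomials in integrals of bounded continuous functions. The same strict bound therefore holds on a weak neighborhood of the pair.

Cover $\mathcal P_0\times\mathcal P_1$ by finitely many such neighborhoods, and pass each sample independently through all the corresponding quantizers. The images of $\mathcal P_0$ and $\mathcal P_1$ are convex sets on a finite space, for which $(\zeta,\zeta)$ is pairwise attainable. Apply Theorem 1 and let $\zeta\downarrow\underline R_N$. ∎

## Appendix B: Proofs for the Two Examples

### Proof of Proposition 3

Let $k\ge2$, $D=2\log(8k^2)$ and $w=e^{-Dk^2/2}/(2k)$. The sample space consists of two points $\mathsf o_0,\mathsf o_1$ and the letters $(\pm,i,j)$ with $1\le i,j\le k$. Put
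$$
t(\pm,i,j)=\pm D\big((i-1)k+j\big).
$$
Let $\mathbb P_{0,i}$ give mass $we^{t/2}$ to each of the $2k$ letters with first index $i$, and the remaining mass to $\mathsf o_0$. Let $\mathbb P_{1,j}$ give mass $we^{-t/2}$ to each letter with second index $j$, and the remaining mass to $\mathsf o_1$. Take $\mathcal P_0$ and $\mathcal P_1$ to be the convex hulls of these two families.

Consider a pair with mixing weights $(\lambda_i)$ and $(\mu_j)$. Batches containing $\mathsf o_0$ or $\mathsf o_1$ contribute nothing to the integral defining $\underline R_2$. A batch has $t$-sum zero only if it consists of $(+,i,j)$ and $(-,i,j)$ in some order. These $2k^2$ batches contribute
$$
2w^2\sum_{i,j}\min\{\lambda_i^2,\mu_j^2\}\le2w^2\sum_{i,j}\lambda_i\mu_j=2w^2 .
$$
Every other batch has $t$-sum at least $D$ in absolute value. Together, those batches contribute at most $2(2k)^2w^2e^{-D/2}=w^2$. The displayed bound is attained when $\lambda$ and $\mu$ are point masses, so $2w^2\le\underline R_2\le3w^2$. In particular, $L=\Theta(k^2\log k)$.

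Now compare the mixtures $\frac1k\sum_i\mathbb P_{0,i}^{\otimes2}$ and $\frac1k\sum_j\mathbb P_{1,j}^{\otimes2}$. Both give mass $w^2/k$ to each of the $2k^2$ zero-sum batches. Every test therefore has risk at least $2kw^2\ge(2k/3)\underline R_2$. ∎

### Proof of Theorem 2

We build two KL balls for which only four batch compositions matter. The correct decisions on these four form an exclusive-or pattern, which no additive test can produce.

*The letters.* There are five main letters $\mathsf a_1,\mathsf a_2,\mathsf a_3,\mathsf b_1,\mathsf b_2$, four keys $\mathsf k_1,\dots,\mathsf k_4$, and two sinks $\mathsf o_0,\mathsf o_1$. Define four multisets, with exponents denoting multiplicities:
$$
A_1=\{\mathsf a_1^m,\mathsf a_2^m,\mathsf k_1\},\quad A_2=\{\mathsf a_3^{2m},\mathsf k_2\},\quad B_1=\{\mathsf b_1^m,\mathsf k_3\},\quad B_2=\{\mathsf b_2^m,\mathsf k_4\}.
$$
Let $D=8N$ and $K=N^2$, and set
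$$
t(\mathsf a_3)=D,\quad t(\mathsf a_1)=-DK,\quad t(\mathsf a_2)=DK^2,\quad t(\mathsf b_1)=DK^3,\quad t(\mathsf b_2)=-DK^4 .
$$
Define $t$ on each key so that its multiset has $t$-sum zero.

The $t$-sum of a batch without sinks is $\sum_xd_x\,t(x)$, taken over the main letters. Here $d_x$ is the count of $x$, minus the count of its key times the multiplicity of $x$ in its multiset. Since $|d_x|\le2mN<K$, the sum vanishes only if every $d_x$ does. The batch is then a union of copies of the four multisets.

The only solution of $i(2m+1)+j(m+1)=3m+2$ in nonnegative integers is $i=j=1$. Thus the zero-sum compositions are exactly the four unions $A_iB_j$. Every other batch without sinks has $t$-sum at least $D$ in absolute value.

*The uncertainty sets.* Let $w=e^{-NDK^4}$. For $k\in\{0,1\}$ and each non-sink letter $x$, put
$$
\pi_k(x)=f_k(x)\,w\,e^{(-1)^kt(x)/2},
$$
where $f_0(\mathsf a_3)=f_1(\mathsf a_3)=\sqrt2$, $f_0(\mathsf b_2)=f_1(\mathsf b_1)=2$, and $f_k=1$ otherwise. Also put $\pi_k(\mathsf o_{1-k})=w^{2N}$. The radii are $\bar\rho_0=w$ and $\bar\rho_1=we^{-D}$.

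Call $\mathsf o_1$ and the letters with $t<0$ *scarce under $H_0$*. Call $\mathsf o_0$ and the letters with $t>2D$ *scarce under $H_1$*. Under $H_k$, a scarce letter has $\pi_k/\bar\rho_k\le2e^{-D/2}$. Every other non-sink letter has $\pi_k/\bar\rho_k\ge e^{D/2}$.

Define $\mathbb Q^k(x)=\pi_k(x)e^{-\bar\rho_k/\pi_k(x)}$ on scarce letters, and $\mathbb Q^k(x)=\pi_k(x)$ on the other non-sink letters. Give the remaining mass, which is positive, to $\mathsf o_k$. Let
$$
\mathcal P_k=\{\mathbb P:D_{\rm KL}(\mathbb P\,\|\,\mathbb Q^k)\le\bar\rho_k\}.
$$

These are Sinkhorn sets. Number the letters from $1$ to $11$, and place letter $i$ at $y_i=\big(\log(\mathbb Q^0(i)/\mathbb Q^1(i)),\,i\big)\in\mathbb R^2$. Take the training samples $x^0=(1/2,0)$ and $x^1=(-1/2,0)$, and let $\nu(\{y_i\})=\mathbb Q^0(i)\,e^{\|y_i-x^0\|^2/2}$. Then $e^{-\|y_i-x^k\|^2/2}\,\nu(\{y_i\})=\mathbb Q^k(i)$ for both $k$, so (3) equals $\mathcal P_k$.

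*What the sets contain.* For $\mathbb P\in\mathcal P_k$ and $x\ne\mathsf o_k$, write $\mathbb P(x)=\lambda_x\pi_k(x)$. The divergence is the sum over all letters of the nonnegative terms $\mathbb P\log(\mathbb P/\mathbb Q^k)-\mathbb P+\mathbb Q^k$.

For a scarce letter, this term is at least $\lambda_x\bar\rho_k-\pi_k(x)$, because $\lambda\log\lambda-\lambda\ge-1$. For any other non-sink letter, it is at least $\pi_k(x)(\sqrt{\lambda_x}-1)^2$. The bounds on $\pi_k/\bar\rho_k$ therefore give
$$
\sum_{x\text{ scarce}}\lambda_x\le1+\frac1N,\qquad\lambda_x\le1+\frac1N\quad\text{for all }x\ne\mathsf o_k. \tag{19}
$$

Conversely, start from $\mathbb Q^k$. Raise one scarce main letter to $\lambda_x=1-2/N$, and raise at most two scarce keys to $\lambda_x=1/N$, taking the mass from $\mathsf o_k$. In $\sum\mathbb P\log(\mathbb P/\mathbb Q^k)$, each raised letter contributes at most $\lambda_x\bar\rho_k$, and $\mathsf o_k$ contributes a negative amount. The resulting distribution thus belongs to $\mathcal P_k$.

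*The four compositions.* Put $u=w^NN!/(m!)^3$ and $\chi=4^m/\binom{2m}m\in[1,N]$. The probability of a zero-sum composition is $u\prod_{i=1}^N\lambda_{\omega_i}$ times the factor in the table. The number of distinct scarce main letters is shown in parentheses.

| Composition | Under $H_0$ | Under $H_1$ |
|---|---|---|
| $A_1B_1$ | $1$ (one) | $2^m$ (two) |
| $A_2B_2$ | $\chi$ (one) | $\chi2^{-m}$ (none) |
| $A_1B_2$ | $2^m$ (two) | $1$ (one) |
| $A_2B_1$ | $\chi2^{-m}$ (none) | $\chi$ (one) |

By (19), $\prod_i\lambda_{\omega_i}\le e$ always, and $\prod_i\lambda_{\omega_i}\le e4^{-m}$ when there are two scarce main letters. Hence each entry marked "two" or "none" has probability at most $eN2^{-m}u$ throughout its uncertainty set.

For each entry marked "one", the converse construction gives a member of the set under which the probability is at least
$$
u\,(1-2/N)^mN^{-2}\ge\frac u{3N^2}.
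$$

*The minimax risk.* Consider the following test. Decide $H_1$ if $\mathsf o_1$ occurs. Otherwise, decide $H_0$ if $\mathsf o_0$ occurs. If there is no sink, decide $H_0$ when the $t$-sum is positive or the composition is $A_1B_1$ or $A_2B_2$, and decide $H_1$ otherwise.

Under either hypothesis, the errors are bounded as follows.

- Batches with a sink contribute at most $2Nw^{2N}$.
- Batches with a nonzero $t$-sum contribute at most $9^N\cdot e2^Nw^Ne^{-D/2}\le e2^{-N}u$.
- Zero-sum batches contribute at most $2eN2^{-m}u$.

Therefore $R_N\le CN2^{-m}u$. The batch consisting only of $\mathsf a_3$, under the pair $(\mathbb Q^0,\mathbb Q^1)$, shows that $\underline R_N\ge(we^{-D/2})^N$. This gives $L\le CN^{11}$.

*The risk of an additive test.* Let $\Sigma_{ij}$ be the sum of $T$ over the composition $A_iB_j$. Then
$$
\Sigma_{11}+\Sigma_{22}=\Sigma_{12}+\Sigma_{21}.
$$
So there are $\sigma\in\{11,22\}$ and $\sigma'\in\{12,21\}$ with $\Sigma_\sigma\le\Sigma_{\sigma'}$. Choose a member of $\mathcal P_0$ that gives composition $\sigma$ probability at least $u/(3N^2)$, and a member of $\mathcal P_1$ that does the same for $\sigma'$. Since $h$ is nondecreasing,
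$$
\mathcal R(\varphi)\ge\frac u{3N^2}\big(1-h(\Sigma_\sigma)+h(\Sigma_{\sigma'})\big)\ge\frac u{3N^2}\ge c\,\frac{2^{N/3}}{N^3}\,R_N .\qquad∎
$$
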